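\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=25mm]{geometry}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vt}{\vartheta}
\newcommand{\tz}{\tilde z}
\newcommand{\tv}{\tilde v}
\newcommand{\tk}{\tilde k}
\newcommand{\tL}{\tilde L}
\newcommand{\tvt}{\tilde\vartheta}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Stationary Planar Markov--Dubins Interpolants and
Nonlinear Splines under Tension Are Globally Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The problem of finding the shortest planar curve of curvature at most $a$
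through an ordered list of nodes has many stationary solutions. We prove that
a normal stationary curve whose switching function stays below $1/a$ in modulus
is the unique global minimizer, even among space curves. The number and spacing
of the nodes are arbitrary, and the constant is sharp. The condition says that
the curve, viewed as a rod, is everywhere under tension. In this form the theorem
holds for every positive, nondecreasing, convex, superlinear cost of curvature,
and so for elastic splines with a length penalty. We show that a stationary curve
under tension exists exactly when a concave function, with one variable per node,
attains its maximum on an open cube. It exists whenever the turning angles of
the data polygon satisfy explicit local bounds, which are best possible in the
Markov--Dubins case. In that case we also prove local optimality when the
switching function stays below $2/a$ and no stage is a single circular arc.
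\end{abstract}

\begin{verse}
{\em Key words}\/: Markov--Dubins path, Interpolation, Nonlinear spline,
Elastica, Optimal control, Sufficient conditions, Global optimality.
\end{verse}
\begin{verse}
{\bf AMS subject classifications.} Primary 49K15, 41A15\ \ Secondary 49N15, 53A04
\end{verse}

\section{Introduction}

Fix nodes $p_0,\ldots,p_N\in\R^2$, with $p_{i-1}\ne p_i$, and unit vectors
$v_0,v_N$. By a {\em curve} we mean a unit-speed curve with an absolutely
continuous tangent. We study the problem
\[
\mbox{(P$_f$)}\left\{\begin{array}{rl}
\min & \displaystyle E(z):=\int_0^{t_N} f(\|\ddot z(t)\|)\,dt\\[3mm]
\mbox{s.t.} & z(t_i)=p_i,\ \ i=0,\ldots,N,\qquad
\dot z(0)=v_0,\ \ \dot z(t_N)=v_N,
\end{array}\right.
\]
in which the curve $z$ and the times $0=t_0<t_1<\cdots<t_N$ are unknown. A
feasible curve is an {\em interpolant}, and its piece over $[t_{i-1},t_i]$ is
its $i$th {\em stage}. The following assumption is in force throughout.
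\begin{itemize}
\item[(F)] $f:[0,\infty)\to[1,\infty]$ is convex, nondecreasing, lower
semicontinuous and finite at some $k>0$. Moreover $f(0)=1$, and
$f(k)/k\to\infty$ as $k\to\infty$.
\end{itemize}
Such an $f$ has a natural length scale,
\[
r:=\min_{k>0} f(k)/k .
\]
The {\em Markov--Dubins case} is $f=1$ on $[0,a]$ and $f=\infty$ beyond, with
$r=1/a$. It asks for the shortest interpolant of curvature at most $a$. The
{\em elastic case} is $f(k)=1+k^2/a^2$, with $r=2/a$.

\subsection{Existing results on Markov--Dubins interpolation}

For $N=1$, Dubins \cite{Dubins} reduced the Markov--Dubins case to a short list
of curves made of circular ($C$) and straight ($S$) subarcs. Kaya \cite{Kaya}
treated general $N$ by the maximum principle and gave a numerical method. His
experiments produce hundreds of candidate curves with only six nodes. He left
open the problem of determining the nature of the stationary solutions.

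When consecutive nodes are at least $4/a$ apart, Goaoc, Kim and Lazard
\cite{GKL} reduce the problem to a family of convex problems. In the absence
of what they call sharp turns, one convex problem suffices. Their separation
hypothesis excludes dense data. Other work gives approximation algorithms
\cite{Lee,RK} and lower bounds based on a subdivision of the headings
\cite{MR}. These estimate the optimal length, but do not identify an exact
minimizer.

\subsection{Nonlinear splines and elastica}

Stationary interpolants for the bending energy $\int\|\ddot z\|^2$ are known as
nonlinear splines \cite{LF}. Without control of the length there is in general no
global minimizer. Existence is restored by a bound on the length \cite{Jerome}
or by a restriction on the shape \cite{BJ1}. Local minimality was studied by
Golomb \cite{Golomb}. Borb\'ely and Johnson \cite{BJ3} obtain a local minimizer
when the data polygon turns by less than about $37^\circ$ at each node.

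In the elastic case with $N=1$, uniqueness and global minimality have been proved
for certain planar elasticae by Miura \cite{Miura} and by Miura and Wheeler
\cite{MW}. Results for clamped ends cannot simply be added over the stages,
because a competing interpolant may pass through the nodes in different
directions. We know of no earlier criterion for global optimality, in either
the Markov--Dubins or the elastic case, that allows any number of nodes at
any spacing.

\subsection{Contributions of this paper}

A normal stationary curve carries a continuous multiplier $m(t)$. In control
terms it is the switching function, and in mechanical terms it is the bending
moment. The curve is under tension exactly where $|m|<r$. We call it
{\em taut} if this holds everywhere.

The main result, Theorem~\ref{thm:main}, is that {\em a taut planar interpolant
is the unique global minimizer of} (P$_f$), even among interpolants in $\R^n$.
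In the elastic case the hypothesis is that the stationary curve has curvature
less than $a$. In the Markov--Dubins case it holds for every interpolant with
stages of type $CSC$ whose interior nodes bisect arcs shorter than a semicircle
and whose end arcs are shorter than a quarter circle.

Theorem~\ref{thm:dual} shows that a taut interpolant exists if and only if a
concave function of $N+1$ variables attains its maximum on an open cube.
Theorem~\ref{thm:data} gives a sufficient condition on the data alone. Put
\begin{equation}\label{eq:A}
A(d):=\begin{cases}\arcsin\bigl(d/(4r)\bigr), & 0<d\le 2\sqrt2\,r,\\
\arccos(2r/d), & d\ge 2\sqrt2\,r.\end{cases}
\end{equation}
It suffices that the polygon turn by less than $A(d)+A(d')$ between consecutive
edges of lengths $d,d'$, and that each end tangent make an angle less than $A(d)$
with its edge. Edges of very different lengths may be mixed, and the permitted
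interior turn tends to $\pi$ as the edges grow.

In the Markov--Dubins case, Theorem~\ref{thm:local} gives local optimality under
the weaker bound $|m|<2r$, provided that no stage is a single circular arc.
Examples show that in this case neither the constant $r$ in
Theorem~\ref{thm:main} nor the function $A$ in Theorem~\ref{thm:data} can be
increased. Tautness is not necessary for optimality: data with very tight turns
have minimizers that are not taut.

The proof of Theorem~\ref{thm:main} rests on an inequality for one stage that
holds for all end tangents of the competitor, with boundary terms that cancel at
the nodes. It is a sufficiency argument in the tradition of Mangasarian
\cite{Mangasarian}, although (P$_f$) is not convex. Convexity appears when the
two curves are matched by their progress along the internal force and the
minimum of $|m|$ is treated separately, by Fenchel's theorem. For $N=1$, the
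idea of comparing curves under relaxed boundary conditions is also used in
\cite{MW}, with different boundary conditions.

Section~\ref{sec:oc} defines stationary curves. Section~\ref{sec:taut} proves
global optimality, and Section~\ref{sec:dual} treats duality and existence.
Section~\ref{sec:local} contains the local result and the examples.
Section~\ref{sec:end} lists open problems.

\section{Optimal Control Formulation and Stationary Curves}\label{sec:oc}

For a planar curve write $v=\dot z=(\cos\theta,\sin\theta)$ and
$\nu=(-\sin\theta,\cos\theta)$, and take the signed curvature $u=\dot\theta$ as
the control. Define
\[
h(m):=\min_{u\in\R}\,\bigl(f(|u|)-mu\bigr).
\]
By (F), $h$ is finite, even and concave, with $h\le h(0)=1$. Since
$f(k)\ge\max\{1,rk\}$, and $f(k)=rk$ for some $k$,
\begin{equation}\label{eq:h}
h(m)\ge 1-|m|/r\ \ \mbox{if } |m|\le r,\qquad h(m)\le0\ \ \mbox{if } |m|\ge r.
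\end{equation}

A planar interpolant is {\em stationary} if there are an absolutely continuous
function $m$ on $[0,t_N]$ and constants $\rho_i\ge0$ and $\phi_i$ such that,
almost everywhere in stage $i$,
\begin{align}
\dot m&=\rho_i\sin(\theta-\phi_i),\label{eq:m}\\
f(|u|)-mu=h(m)&=\rho_i\cos(\theta-\phi_i).\label{eq:H}
\end{align}
These are the conditions of the maximum principle in normal form. In the
Markov--Dubins case they are those of \cite[Section~2]{Kaya}, with $\lambda_0=1$,
$m=-\lambda_3$, and $\phi_i$ shifted by $\pi$. We take them as a definition and
never use their necessity.

The vector $\rho_i(\cos\phi_i,\sin\phi_i)$ is the internal force in stage $i$.
Its tangential component $T:=h(m)$ is the {\em tension}. A stationary
interpolant is {\em taut} if its multipliers can be chosen so that $T>0$
everywhere. By \eqref{eq:h}, this means $|m|<r$.

Replacing $z$ by its dilation by the factor $1/r$, and $f$ by $f(\cdot/r)$,
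divides $E$ and $m$ by $r$. We therefore take $r=1$ in all lemmas and proofs,
except in Corollary~\ref{cor:length}. We write $\angle(\cdot,\cdot)\in[0,\pi]$
for the angle between two unit vectors.

\section{Interpolating Curves under Tension}\label{sec:taut}

A {\em taut stage} is a planar curve $z:[0,L]\to\R^2$, $L>0$, together with
$m,\rho,\phi$ that satisfy \eqref{eq:m}--\eqref{eq:H} and $|m|<1$. Then $\rho>0$.
Choose coordinates with $z(0)=0$ and $\phi=0$, so that the force has direction
$e=(1,0)$ and $|\theta|<\pi/2$. The control is bounded, because
$f(|u|)\le1+|u|$. Set
\[
w:=|m|,\qquad \vt:=|\theta|=\angle(v,e).
\]
The subscripts $-$ and $+$ denote values at the initial and terminal points. The
{\em end moments} are $\mu_-:=m(0)$ and $\mu_+:=m(L)$.

Write $z(L)=(X,Y)=d\,c$, where $d>0$ and $c=(\cos\chi,\sin\chi)$. As $X>0$, we
can take $|\chi|<\pi/2$. By \eqref{eq:m}--\eqref{eq:H},
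\begin{equation}\label{eq:XY}
\rho X=\int_0^L h(m)\,dt,\qquad \rho Y=\mu_+-\mu_- .
\end{equation}
The {\em chord angles} are the signed angles $\alpha:=\chi-\theta_-$, from $v_-$
to $c$, and $\beta:=\theta_+-\chi$, from $c$ to $v_+$. Reflection and reversal
preserve taut stages. Reflection changes the signs of
$(\mu_-,\mu_+,\alpha,\beta)$, and reversal turns them into
$(-\mu_+,-\mu_-,-\beta,-\alpha)$.

\begin{lemma}[Shape of the Moment]\label{lem:shape}
On a taut stage, $mu\ge0$ a.e.\ and $w$ is convex. Let $w$ attain its minimum
$w_*$ at $t_*$, and put $\omega(t):=\rho\int_{t_*}^t\sin\vt$. Then
\begin{equation}\label{eq:omega}
w=w_*+|\omega|,\qquad \omega\dot\vt=|\omega|\,|u|\quad a.e.
\end{equation}
Wherever $\omega\ne0$, we have $\sgn\theta=\sgn(\omega m)\neq0$.
\end{lemma}

\begin{proof}
Comparing $u$ with $-u$ in \eqref{eq:H} gives $mu\ge0$. Since $\ddot m=Tu$, the
continuous function $w\ge0$ is convex on every interval on which it is positive.
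Hence it is convex. It is therefore monotone on each side of $t_*$, and
$|\dot w|=\rho\sin\vt$ a.e. This gives the first identity.

Where $\omega\ne0$ we have $w>w_*$. By convexity,
$\dot w=\sgn(m)\rho\sin\theta$ is then nonzero and has the sign of $\omega$. This
proves the last statement. The second identity follows from
$\dot\vt=\sgn(\theta)u$ and $mu\ge0$.
\end{proof}

\begin{lemma}[Chord Angles]\label{lem:chord}
On a taut stage, $|\alpha|<\pi/2$ and $|\beta|<\pi/2$.
\end{lemma}

\begin{proof}
By reversal it suffices to treat $\beta$. If $\theta$ does not change sign, its
range is an interval of length less than $\pi/2$ that contains $\chi$, and we
are done.

Otherwise $m$ is not monotone. Since $|m|$ is convex, $m$ then does not change
sign, and after a reflection $m=w$. So $\theta$ is nondecreasing,
$\theta_-<0=\theta(t_*)<\theta_+$, and $w_+>w_*$. We must show that
\[
d\cos\beta=X\cos\theta_++Y\sin\theta_+>0 .
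\]
This is clear if $Y\ge0$. Suppose that $Y<0$, that is, $w_->w_+$. Let $-k$ be a
supergradient of $h$ at $w_+$. By \eqref{eq:H}, $-u$ is a supergradient of $h$ at
$w$. On $(t_*,L)$ we have $w<w_+$, so $u\le k$ there. Hence $k>0$ and
$X\ge\int_{t_*}^L\cos\theta\,dt\ge(\sin\theta_+)/k$. On the other hand,
\[
k\rho|Y|=k(w_--w_+)\le h(w_+)-h(w_-)<h(w_+)=\rho\cos\theta_+ .
\]
Therefore $X\cos\theta_+>|Y|\sin\theta_+$.
\end{proof}

A competing curve will be written $\tz:[0,\tL]\to\R^n$. Its arc length is $s$,
a prime denotes $d/ds$, and $\tv=\tz'$, $\tk=\|\tv'\|$.

\begin{lemma}[Matching along the Force]\label{lem:match}
Let $z$ and $\tz$ be curves in $\R^n$ with the same initial point and the same
terminal point. Suppose that $\ip{e}{v}>0$ on $[0,L]$ for a unit vector $e$.
Then there is a nondecreasing Lipschitz map $\tau$ of $[0,\tL]$ onto $[0,L]$ such
that, for a.e.\ $s$,
\[
\mbox{either}\quad \tau'(s)=0\quad\mbox{or}\quad
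\ip{e}{v(\tau(s))}\,\tau'(s)=\ip{e}{\tv(s)} .
\]
\end{lemma}

\begin{proof}
Put $x=\ip{e}{z}$, $\tilde x=\ip{e}{\tz}$ and
$x^*(s)=\min\{x(L),\max_{[0,s]}\tilde x\}$. The function $x^*$ is locally constant
where it differs from $\tilde x$. Almost everywhere else, the derivatives of the
two functions agree. As $x$ has a $C^1$ inverse, $\tau=x^{-1}\circ x^*$ has the
stated properties.
\end{proof}

The next lemma is the central step.

\begin{lemma}[Stage Inequality]\label{lem:stage}
Let $z$ be a taut stage. Let $\tz$ be any curve in $\R^n\supset\R^2$ from $z(0)$
to $z(L)$.
\begin{itemize}
\item[(a)] We have
\[
E(\tz)\ge E(z)+\mu_+\arcsin\ip{\nu_+}{\tv_+}-\mu_-\arcsin\ip{\nu_-}{\tv_-}.
\]
\item[(b)] If $\tz$ lies in $\R^2$ and has chord angles
$\tilde\alpha,\tilde\beta\in[-\pi/2,\pi/2]$, then
\[
E(\tz)\ge E(z)+\mu_-(\tilde\alpha-\alpha)+\mu_+(\tilde\beta-\beta).
\]
\end{itemize}
In either part, equality holds only if $\tz=z$.
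\end{lemma}

\begin{proof}
{\em Step 1: an inequality for unsigned angles.}
Assume that $E(\tz)<\infty$. Take $\tau$ from Lemma~\ref{lem:match}. In integrals
over $s$, all quantities belonging to $z$ are evaluated at $\tau(s)$. The function
$\tvt:=\angle(\tv,e)$ is absolutely continuous, with $|\tvt'|\le\tk$. By the
definition of $h$ and \eqref{eq:omega},
\begin{equation}\label{eq:point}
f(\tk)\ge h(w)+w\tk\ge\rho\cos\vt+\omega\,\tvt'+w_*\tk .
\end{equation}
Integration by parts gives
\[
E(\tz)\ge\sum_\pm(w_\pm-w_*)\,\tvt_\pm
+\rho\int_0^{\tL}\bigl(\cos\vt-\tau'\,\tvt\sin\vt\bigr)ds+w_*\int_0^{\tL}\tk\,ds .
\]
For $z$ itself, \eqref{eq:point} is an equality by \eqref{eq:H} and
\eqref{eq:omega}. After the substitution $t=\tau(s)$, this yields
\[
E(z)=\sum_\pm(w_\pm-w_*)\,\vt_\pm
+\rho\int_0^{\tL}\tau'\bigl(\cos\vt-\vt\sin\vt\bigr)ds+w_*\int_0^L|u|\,dt .
\]
The difference of the two middle integrands is
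\[
\Delta:=\cos\vt-\tau'\bigl(\cos\vt+(\tvt-\vt)\sin\vt\bigr).
\]
Where $\tau'=0$, we have $\Delta=\cos\vt>0$. Where $\tau'>0$, we have
$\tau'=\cos\tvt/\cos\vt$. There $\tvt<\pi/2$ and
\[
\Delta=\cos\vt\,\cos\tvt\,\bigl[\sec\tvt-\sec\vt-(\tvt-\vt)\sec\vt\tan\vt\bigr].
\]
The secant is strictly convex on $[0,\pi/2)$. Thus $\Delta\ge0$ a.e., with
equality only where $\tvt=\vt$ and $\tau'=1$.

The total curvature of a closed curve in $\R^n$, with the exterior angles at its
corners included, is at least $2\pi$ (Fenchel's theorem; see \cite{Milnor}).
Closing $\tz$ by its chord, we obtain
$\int\tk\,ds\ge\angle(\tv_-,c)+\angle(\tv_+,c)$. If $w_*>0$, then $\theta$ is
monotone, and so $\int|u|\,dt=\angle(v_-,c)+\angle(v_+,c)$. In all cases,
therefore,
\begin{equation}\label{eq:core}
E(\tz)-E(z)\ge B_-+B_++\rho\int_0^{\tL}\Delta\,ds,
\end{equation}
where
\[
B_\pm:=(w_\pm-w_*)\bigl[\angle(\tv_\pm,e)-\angle(v_\pm,e)\bigr]
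+w_*\bigl[\angle(\tv_\pm,c)-\angle(v_\pm,c)\bigr].
\]

{\em Step 2: the boundary terms.}
By reversal it suffices to bound $B_+$. If $\mu_+=0$, then $B_+=0$. Otherwise put
$\sigma=\sgn\mu_+$ and $n_+=\sigma\nu_+$. Let $b$ be one of the vectors $e,c$ whose
weight in $B_+$ is positive. Then
\[
b=v_+\cos\xi-n_+\sin\xi,\qquad 0\le\xi<\pi/2 .
\]
For $b=e$ this holds with $\xi=\sigma\theta_+$, by Lemma~\ref{lem:shape}. For
$b=c$ it holds with $\xi=\sigma\beta$, by the monotonicity of $\theta$ and
Lemma~\ref{lem:chord}. Since $\angle(b,-n_+)=\pi/2-\xi$, the triangle inequality
on the sphere gives
\begin{equation}\label{eq:tri}
\angle(\tv_+,b)-\angle(v_+,b)\ge\angle(\tv_+,-n_+)-\pi/2=\arcsin\ip{n_+}{\tv_+}.
\end{equation}
The two weights add up to $w_+$, and (a) follows.

Under the hypotheses of (b),
\begin{equation}\label{eq:signed}
\angle(\tv_+,e)=|\chi+\tilde\beta|\ge\sigma(\chi+\tilde\beta),\qquad
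\angle(\tv_+,c)=|\tilde\beta|\ge\sigma\tilde\beta .
\end{equation}
Hence $B_+\ge\mu_+(\tilde\beta-\beta)$, and (b) follows.

{\em Step 3: equality.}
Suppose that equality holds in (a) or (b). Then $\Delta=0$ a.e., so $\tau(s)=s$,
$\tL=L$ and $\tvt=\vt$. Equality in \eqref{eq:point} gives $\tk=|\dot\vt|$ a.e.\
where $\omega\ne0$.

If the set $\{\omega>0\}$ is nonempty, it is an interval ending at $L$, and
$0<\vt<\pi/2$ on it. Write there $\tv=e\cos\vt+g\sin\vt$, with a unit vector
$g\perp e$. Since $\tk^2=\dot\vt^2+\|g'\|^2\sin^2\vt$, the vector $g$ is constant.
The corresponding vector for $v$ is constant too. Equality in \eqref{eq:tri} for
$b=e$ puts $e$ on a shortest great-circle arc from $-n_+$ to $\tv_+$. With
$\tvt_+=\vt_+$, this forces $\tv_+=v_+$. Equality in the first relation of
\eqref{eq:signed} has the same effect. So $\tv=v$ on $\{\omega>0\}$, and likewise
on $\{\omega<0\}$. The remaining set is a point, or an interval on which $\vt=0$
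and $\tv=v=e$. Thus $\tz=z$.
\end{proof}

\begin{theorem}[Taut Interpolants Are Globally Optimal]\label{thm:main}
Let $f$ satisfy {\em (F)}. Let $z$ be a stationary planar interpolant with
$|m(t)|<r$ for all $t$. Then $E(\tz)>E(z)$ for every other interpolant $\tz$ of
the same data in $\R^n$, for every $n\ge2$.
\end{theorem}

\begin{proof}
Let $\tv_i$ be the tangent of $\tz$ at its $i$th node, and put
$b_i=m(t_i)\arcsin\ip{\nu(t_i)}{\tv_i}$. By Lemma~\ref{lem:stage}(a), the cost of
the $i$th stage of $\tz$ minus that of $z$ is at least $b_i-b_{i-1}$. The
inequality is strict if the two stages differ. The sum of these lower bounds is
$b_N-b_0$, and $b_0=b_N=0$ because the end tangents agree.
\end{proof}

\begin{remark}[Other Boundary Conditions]
The same proof applies to closed curves, for which $b_N=b_0$. It also applies to
an end with a free tangent, where stationarity includes the condition $m=0$.
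\end{remark}

In the Markov--Dubins case, call an interpolant {\em balanced} if it has two
properties. First, each stage is of type $CSC$, where the arcs have radius $1/a$
and subarcs of length zero are allowed. Second, the two $C$-subarcs that meet at
an interior node have equal length and lie on the same circle.

\begin{corollary}[Markov--Dubins Curves and Elastic Splines]\label{cor:cases}
\
\begin{itemize}
\item[(a)] A balanced planar interpolant is stationary. If the $C$-subarcs of
all its stages are shorter than $\pi/(2a)$, it is the unique shortest interpolant
of curvature at most $a$.
\item[(b)] In the elastic case, a stationary planar interpolant of curvature less
than $a$ everywhere is the unique minimizer of {\em (P$_f$)}.
\end{itemize}
\end{corollary}

\begin{proof}
(a) With $a=1$ we have $h(m)=1-|m|$. Take $\rho_i=1$, and let $\phi_i$ be the
heading on the $S$-subarc of stage $i$. Put
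\begin{equation}\label{eq:bal}
m=\sgn(u)\bigl(1-\cos(\theta-\phi_i)\bigr).
\end{equation}
Then \eqref{eq:m}--\eqref{eq:H} hold, and the second property makes $m$ continuous
at the nodes. Subarcs shorter than $\pi/2$ give $|m|<1$.

(b) Here \eqref{eq:H} gives $m=2u/a^2$ and $T=1-u^2/a^2$.
\end{proof}

\begin{remark}
The midpoint property appears as a necessary condition in
\cite[Lemma~4.1]{GKL} and \cite[Proposition~2]{Kaya}. Some such condition is also
needed for stationarity, although \cite[Theorem~4]{Kaya} is stated without one.
Indeed, \eqref{eq:bal} is forced in any stage that contains a straight segment,
and it must be continuous at the nodes.
\end{remark}

The method also gives two results for curves that are not planar. Call an
interpolant in $\R^n$ stationary if there are an absolutely continuous vector
field $M\perp v$ and constant vectors $F_i$ such that, a.e.\ in stage $i$,
\[
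\dot M=-F_i+(T-wk)\,v,\qquad \ip{M}{\dot v}=wk,\qquad
T:=\ip{F_i}{v}=h(w)=f(k)-wk .
\]
Here $w=\|M\|$ and $k=\|\dot v\|$. In the plane these equations are
\eqref{eq:m}--\eqref{eq:H}, with $M=m\nu$.

\begin{proposition}[Space Curves]\label{prop:space}
For data in $\R^n$, an interpolant is the unique minimizer of $E$ in each of the
following cases.
\begin{itemize}
\item[(a)] In the Markov--Dubins case, it is balanced and the $C$-subarcs of all
its stages are shorter than $\pi/(2a)$. The two arcs of a stage need not be
coplanar.
\item[(b)] For any $f$ satisfying {\em (F)}, it is stationary and $T>wk$ a.e.
\end{itemize}
\end{proposition}

\begin{proof}
(a) In each stage let $e$ be the direction of the $S$-subarc. Put
$\vt=\angle(v,e)$, $\rho=1$ and $w=1-\cos\vt$. Then $w_*=0$ and \eqref{eq:omega}
holds. The proofs of Lemma~\ref{lem:stage}(a) and Theorem~\ref{thm:main} apply,
with the principal normal in place of $\sgn(m)\nu$.

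(b) Since $T+wk=f(k)\ge1$, we have $T\ge1/2$. In stage $i$, use
Lemma~\ref{lem:match} with $e=F_i/\|F_i\|$, so that
$\tau'\ip{F_i}{\tv}=T\tau'^2$ a.e. Integrate $f(\tk)\ge T+\ip{M}{\tv'}$ by parts,
and subtract $E(z)=\int(T+wk)\tau'\,ds$. For this stage we obtain
\[
E(\tz)-E(z)\ge\ip{M_+}{\tv_+}-\ip{M_-}{\tv_-}
+\int_0^{\tL}\Bigl(T(1-\tau')^2+\tau'(T-wk)\bigl(1-\ip{v}{\tv}\bigr)\Bigr)ds .
\]
The boundary terms sum to zero over the stages. The integral is positive unless
$\tau'=1$ and $\tv=v$ a.e.
\end{proof}

\section{A Concave Dual Problem and Existence of Taut Curves}\label{sec:dual}

We now return to the plane and take the moments at the nodes as the unknowns.
This is a nonlinear version of the three-moment method for cubic splines and of
the complementary energy principle for beams.

\begin{lemma}[Stages with Prescribed End Moments]\label{lem:exist}
For every $d>0$ and $(\mu_-,\mu_+)\in(-1,1)^2$ there is a taut stage with chord
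length $d$ and these end moments. Its curve is unique up to rotation and
translation. The function
\[
S_d(\mu_-,\mu_+):=E(z)-\mu_-\alpha-\mu_+\beta
\]
is concave and $C^1$ on $(-1,1)^2$, with $\nabla S_d=-(\alpha,\beta)$.
\end{lemma}

\begin{proof}
{\em Existence for a smoothed problem.}
By symmetry, assume that $|\mu_-|\le\mu_+$. Choose $\mu^j\downarrow\mu_+$ with
$\mu_+<\mu^j\le\mu^1<1$. Mollifying $h$ and subtracting $m^2/j$, we obtain smooth
even functions $h_j\le1$, with $h_j''<0$, that converge to $h$ locally uniformly.
Their derivatives are uniformly bounded on $[-1,1]$. For large $j$ we have
$h_j\ge\eta:=h(\mu^1)/2>0$ on $[-\mu^1,\mu^1]$.

Fix such a $j$, and solve
\[
\ddot m=-h_j(m)h_j'(m),\qquad m(0)=\mu_-,\qquad \dot m(0)=q .
\]
The quantity $\rho^2:=\dot m^2+h_j(m)^2$ is constant. While $|m|\le\mu^j$, put
$\theta=\arctan(\dot m/h_j(m))$. Then
\[
\dot m=\rho\sin\theta,\qquad h_j(m)=\rho\cos\theta,\qquad u=\dot\theta=-h_j'(m).
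\]
For $q=q_0:=-\sgn(\mu_-)\bigl(h_j(0)^2-h_j(\mu_-)^2\bigr)^{1/2}$, the solution
stays between $\mu_-$ and $0$ for all $t\ge0$.

Let $q>q_0$. If $\mu_-\le0$, then $\rho>h_j(0)$, so $\dot m$ is bounded below by a
positive constant while $|m|\le\mu^j$. If $\mu_->0$, then $m$ stays away from $0$,
so $\ddot m$ is bounded below by a positive constant while $m\le\mu^j$. In both
cases $m$ leaves $(-\mu^j,\mu^j)$ through $\mu^j$, at a first time $L(q)$. Its
slope there is positive, because $\rho\ge h_j(\mu_-)>h_j(\mu^j)$.

Thus $L(q)$ is continuous. It tends to $\infty$ as $q\downarrow q_0$ and to $0$ as
$q\to\infty$. The curve with heading $\theta$ on $[0,L(q)]$ has chord length
between $\eta L(q)/\rho$ and $L(q)$. So some $q$ gives chord length $d$.

{\em Passage to the limit.}
If $\rho\le2$, then $\cos\theta\ge\eta/2$ and $L\le2d/\eta$. If $\rho>2$, then
$\sin\theta$ has constant sign and modulus above $1/2$, so $L\le2d$. Also
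$L\ge d$, $\rho\ge\eta$ and, as in \eqref{eq:XY}, $\rho d\le L+2$. The controls
are uniformly bounded. After rescaling to a common interval, a subsequence
therefore has $L_j$ and $\rho_j$ convergent, $\theta_j$ and $m_j$ uniformly
convergent, and $u_j$ weak$^*$ convergent.

The limit satisfies \eqref{eq:m} and $h(m)=\rho\cos\theta>0$. By concavity,
$h_j(y)+u_jy\le h_j(m_j)+u_jm_j$ for every $y\in\R$, and this passes to the limit.
By convex duality, $\sup_y(h(y)+uy)=f(|u|)$. Hence \eqref{eq:H} holds, and the
limit is the required stage.

{\em Uniqueness and concavity.}
By Lemma~\ref{lem:chord}, Lemma~\ref{lem:stage}(b) applies to any two taut stages
with the same chord. If their end moments agree, applying it in both directions
gives equality, so the curves coincide. For end moments $\mu$ and $\tilde\mu$ in
general, it reads
\[
S_d(\mu)\le S_d(\tilde\mu)-\ip{(\tilde\alpha,\tilde\beta)}{\mu-\tilde\mu}.
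\]
So $S_d$ is concave, and $-(\alpha,\beta)$ is a supergradient. The preceding
compactness argument with $h_j=h$, together with uniqueness, shows that
$(\alpha,\beta)$ depends continuously on the end moments. Hence $S_d$ is $C^1$.
\end{proof}

For general $r$, the function $S_d$ is defined in the same way on $(-r,r)^2$. Let
$d_i=\|p_i-p_{i-1}\|$ and $c_i=(p_i-p_{i-1})/d_i$, and put $c_0=v_0$ and
$c_{N+1}=v_N$. For $i=0,\ldots,N$, let $\gamma_i\in(-\pi,\pi]$ be the signed angle
from $c_i$ to $c_{i+1}$. Consider the concave problem
\[
\mbox{(D)}\qquad \max_{\mu\in(-r,r)^{N+1}}\ \Phi(\mu):=
\sum_{i=0}^N\gamma_i\mu_i+\sum_{i=1}^NS_{d_i}(\mu_{i-1},\mu_i).
\]

\begin{theorem}[Concave Duality]\label{thm:dual}
Let $f$ satisfy {\em (F)}. A taut interpolant exists if and only if the maximum in
{\em (D)} is attained. In that case, for any maximizer $\mu$, the stages with end
moments $(\mu_{i-1},\mu_i)$ join to form the unique minimizer of {\em (P$_f$)},
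and $\min E=\max\Phi$.
\end{theorem}

\begin{proof}
Given $\mu$, place the stage of Lemma~\ref{lem:exist} between $p_{i-1}$ and $p_i$.
Let $\alpha_i,\beta_i$ be its chord angles, and put $\beta_0=\alpha_{N+1}=0$. Then
\begin{equation}\label{eq:grad}
\partial\Phi/\partial\mu_i=\gamma_i-\beta_i-\alpha_{i+1}.
\end{equation}
The tangents match at $p_i$ exactly when this number is a multiple of $2\pi$. By
Lemma~\ref{lem:chord} its modulus is less than $2\pi$, so it must then vanish.
Thus the stages form a taut interpolant exactly when $\nabla\Phi(\mu)=0$, that is,
when $\mu$ is a maximizer. Every taut interpolant arises in this way, by the
uniqueness in Lemma~\ref{lem:exist}. Finally,
$\Phi(\mu)=E(z)+\sum_i\mu_i(\gamma_i-\beta_i-\alpha_{i+1})=E(z)$ at a maximizer,
and Theorem~\ref{thm:main} applies.
\end{proof}

To keep the maximizer away from the boundary of the cube, we show that a large
moment forces a large chord angle.

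\begin{lemma}[Angles at a Large Moment]\label{lem:angle}
For $d>0$ and $\varepsilon>0$ there is $\bar\mu\in(0,1)$ such that every taut
stage with chord length $d$, $\mu_+\ge\bar\mu$ and $|\mu_-|\le\mu_+$ has
$\beta>A(d)-\varepsilon$.
\end{lemma}

\begin{proof}
Take a sequence of taut stages with chord length $d$, $|\mu_-|\le\mu_+$ and
$\mu_+\to1$. After passing to a subsequence, $X$, $Y$ and $\beta$ converge, and
$\rho$ converges in $[0,\infty]$. We must show that $\lim\beta\ge A(d)$.

{\em Case 1: $\rho\to0$.} By \eqref{eq:h}, $w\ge1-T\ge1-\rho$, so eventually
$m>0$. Also $u\ge mu=f(|u|)-T\ge1-\rho$. By Lemma~\ref{lem:chord},
\[
d=\int_0^L\cos(\theta-\chi)\,dt\le\frac{\sin\alpha+\sin\beta}{1-\rho}.
\]
Compare the stage, by Lemma~\ref{lem:stage}(b), with its reversed mirror image in
the perpendicular bisector of the chord. That curve has the same cost, and its
chord angles are interchanged. We get $(\mu_+-\mu_-)(\beta-\alpha)>0$ unless
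$\alpha=\beta$. Hence $\alpha\le\beta$, and in the limit $\sin\beta\ge d/2$. So
$d\le2$ and $\lim\beta\ge A(d)$.

{\em Case 2: $\lim\rho>0$.} Since $w$ is convex and $w_-\le w_+=\mu_+$, we have
$\theta_+\ge0$. As $\cos\theta_+=h(\mu_+)/\rho\to0$, it follows that
$\theta_+\to\pi/2$. In the limit, therefore, $\sin\beta=X/d$ and $\cos\beta=Y/d$.

Along each stage the second coordinate is $y=(m-\mu_-)/\rho$, and $Y\ge0$. Put
$g(y)=\max\{0,\min\{y,Y-y\}\}$. By \eqref{eq:h},
\[
\cos\theta\ge(1-|m|)/\rho>g(y).
\]
Taking $y=Y/2$ gives $Y<2$. Moreover $\cos\theta\ge g(1-g^2)^{-1/2}\sin\theta$, and
so
\[
X\ge\int_0^Y\frac{g(y)\,dy}{\sqrt{1-g(y)^2}}=2-\sqrt{4-Y^2}.
\]
If $d\ge2\sqrt2$, the limit satisfies $\cos\beta\le2/d$, as required. Let
$d<2\sqrt2$. If $X\le2$, the last display gives $d^2=X^2+Y^2\le4X$. If $X>2$, then
$d^2\le4X$ holds trivially. So the limit satisfies $\sin\beta\ge d/4$.
\end{proof}

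\begin{theorem}[Existence and Uniqueness from the Data]\label{thm:data}
Let $f$ satisfy {\em (F)}, and let $A$ be given by \eqref{eq:A}. Suppose that
\begin{equation}\label{eq:data}
|\gamma_0|<A(d_1),\qquad |\gamma_i|<A(d_i)+A(d_{i+1})\ \ (0<i<N),\qquad
|\gamma_N|<A(d_N).
\end{equation}
Then {\em (P$_f$)} has exactly one minimizer. It is taut, and it is obtained by
solving {\em (D)}.
\end{theorem}

\begin{proof}
Choose $\varepsilon>0$ so that \eqref{eq:data} holds with $A-\varepsilon$ in place
of $A$. Take one $\bar\mu$ that satisfies Lemma~\ref{lem:angle} for all the $d_i$.
Let $\mu$ maximize $\Phi$ over $[-\bar\mu,\bar\mu]^{N+1}$.

Suppose that $\mu_i=\bar\mu$ for some $i$. By Lemma~\ref{lem:angle} and symmetry,
$\beta_i>A(d_i)-\varepsilon$ if $i>0$, and $\alpha_{i+1}>A(d_{i+1})-\varepsilon$
if $i<N$. Then $\partial\Phi/\partial\mu_i<0$ by \eqref{eq:grad}, which
contradicts maximality. Reflection excludes $\mu_i=-\bar\mu$. So
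$\nabla\Phi(\mu)=0$, and Theorem~\ref{thm:dual} applies.
\end{proof}

\begin{remark}
Condition \eqref{eq:data} allows a right angle between any two edges longer than
$2\sqrt2\,r$. For short edges in the Markov--Dubins case it says, to leading
order, that the discrete curvature $2|\gamma_i|/(d_i+d_{i+1})$ is below $a/2$.
The same factor $2$ occurs in Favard's theorem on interpolation by functions with
a bounded second derivative \cite{Favard}.
\end{remark}

We also obtain uniqueness for nonlinear splines with a bound on the length, the
problem considered in \cite{Jerome}, when the bound is tight enough.

\begin{corollary}[Splines of Bounded Length]\label{cor:length}
Suppose that $|\gamma_0|,|\gamma_N|<\pi/2$, that $|\gamma_i|<\pi$ for $0<i<N$, and
that some $\gamma_i$ is nonzero. Put $P=\sum_id_i$. There is $P_1>P$ such that, for
every $L_0\in(P,P_1)$, exactly one interpolant minimizes $\int\|\ddot z\|^2$ among
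the interpolants of length at most $L_0$.
\end{corollary}

\begin{proof}
Take $f(k)=1+\varepsilon k^2$, so that $r=2\sqrt\varepsilon$. For all small
$\varepsilon$, \eqref{eq:data} holds and there is a unique minimizer
$z_\varepsilon$, of length $\ell(\varepsilon)>P$. Rounding the corners of the
polygon gives interpolants of finite bending energy and length arbitrarily close
to $P$. Hence $\ell(\varepsilon)\to P$ as $\varepsilon\to0$.

Let $\varepsilon_j\to\varepsilon>0$. The curves $z_{\varepsilon_j}$, rescaled to a
common interval, are bounded in $W^{2,2}$. By lower semicontinuity, every weak
limit is a minimizer for $\varepsilon$, and so equals $z_\varepsilon$. Thus $\ell$
is continuous, and each $L_0>P$ close to $P$ equals some $\ell(\varepsilon)$. Any
other interpolant of length at most $L_0$ has larger $E$ than $z_\varepsilon$, and
therefore larger bending energy.
\end{proof}

\section{Local Optimality and Examples}\label{sec:local}

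This section concerns the Markov--Dubins case only.

\subsection{Local optimality without tautness}

For widely separated nodes, the following result is essentially the local
convexity proved in \cite{GKL}. Here the spacing is arbitrary, and stages of type
$CC$ are allowed. The use of an extreme heading in the lower bound resembles an
argument for the bending energy in \cite[Section~5]{BJ1}.

\begin{theorem}[Local Optimality]\label{thm:local}
In the Markov--Dubins case, let $z$ be a stationary planar interpolant with
$|m|<2/a$ everywhere. Suppose that none of its stages is a single circular arc.
Then every planar interpolant of curvature at most $a$ whose tangents at the nodes
are close enough to those of $z$ is at least as long as $z$. It is strictly longer
if one of these tangents differs from that of $z$.
\end{theorem}

\begin{proof}
Consider one stage, with $a=1$. Let $e$ be the direction of the force, and put
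$\vt=\angle(v,e)$ and $X=\ip{e}{z(L)-z(0)}$. By \eqref{eq:H}, $w=1-\rho\cos\vt$.
The stage is not a single arc, so $m$ vanishes somewhere. Hence $\rho=\sec\delta$
for some $\delta\in[0,\pi/2)$, and $0\le w<2$ means $\delta\le\vt<\pi-\delta$.

On an interval where $m\ne0$, the angle $\vt$ is monotone with slope $\pm1$. Such
an interval cannot have $\vt=\delta$ at both ends. So $\vt$ falls from $\vt_-$ to
$\delta$, stays there for a time $\ell\ge0$, and then rises to $\vt_+$. By
\eqref{eq:m}, $\ell=0$ unless $\delta=0$. Consequently
\[
L=\vt_-+\vt_+-2\delta+\ell,\qquad X=\sin\vt_-+\sin\vt_+-2\sin\delta+\ell>0 .
\]

Let $\tz$ be any curve of curvature at most $1$ with the same endpoints. The
function $\tvt=\angle(\tv,e)$ is $1$-Lipschitz. Its minimum $\tilde\delta$ is less
than $\pi/2$, because $X>0$. Therefore
\[
\tL-X\sec\tilde\delta=\int_0^{\tL}(1-\sec\tilde\delta\cos\tvt)\,ds
\ge\sum_\pm\int_{\tilde\delta}^{\tvt_\pm}(1-\sec\tilde\delta\cos y)\,dy .
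\]
With $\xi=X-\sin\tvt_--\sin\tvt_+>-2$, this reads
\[
\tL\ge\tvt_-+\tvt_+-2\tilde\delta+(\xi+2\sin\tilde\delta)\sec\tilde\delta .
\]
The derivative of the right side with respect to $\tilde\delta$ has the sign of
$\xi+2\sin\tilde\delta$. Minimizing over $\tilde\delta\in[0,\pi/2)$, we find
\[
\tL\ge G(\tvt_-,\tvt_+):=\tvt_-+\tvt_++\psi(X-\sin\tvt_--\sin\tvt_+),
\]
where $\psi(\xi)=\xi$ for $\xi\ge0$ and $\psi(\xi)=2\arcsin(\xi/2)$ for $\xi\le0$.
The function $\psi$ is $C^2$. At $(\vt_-,\vt_+)$ we have $G=L$ and
$\nabla G=(w_-,w_+)$.

We claim that $G$ is strictly convex near this point of $[0,\pi]^2$. If $\ell>0$,
then $G=X+\sum_\pm(\tvt_\pm-\sin\tvt_\pm)$ nearby, and the claim is clear. If
$\ell=0$, then $\vt_\pm>\delta$, since the stage is not a single arc. As
$|\cos\vt_\pm|\le\cos\delta$, the Hessian form at $(\vt_-,\vt_+)$ satisfies
\[
\rho\Bigl[\sum_\pm x_\pm^2\sin\vt_\pm
-\frac{\sin\delta}{2\cos^2\delta}\Bigl(\sum_\pm x_\pm\cos\vt_\pm\Bigr)^2\Bigr]
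\ge\rho\sum_\pm x_\pm^2(\sin\vt_\pm-\sin\delta).
\]
The right side is positive definite, which proves the claim.

Now let $\tv_\pm$ be $v_\pm$ rotated by small angles $\eta_\pm$. From the shape of
the stage, $w_\pm(\tvt_\pm-\vt_\pm)=\pm\mu_\pm\eta_\pm$. Hence
$\tL\ge L+\mu_+\eta_+-\mu_-\eta_-$, with strict inequality unless
$\eta_-=\eta_+=0$. The linear terms cancel in the sum over the stages.
\end{proof}

\begin{remark}
By \eqref{eq:bal}, Theorem~\ref{thm:local} applies to every balanced planar
interpolant whose stages have $S$-subarcs of positive length and $C$-subarcs
shorter than $\pi/a$. To the printed precision, the 20-node curve of
\cite[Example~3]{Kaya} has this form, with $a=5$ and all $C$-subarcs shorter than
$0.352$. Its local optimality was left undecided there. Some of its subarcs are
longer than $\pi/(2a)$, so Theorem~\ref{thm:main} does not apply to it.
\end{remark}

\subsection{Sharpness of the bounds}

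We take $a=1$ in both examples.

\begin{example}[The constant in Theorem~\ref{thm:main}]
Fix $b\in(\pi/2,\pi)$. Let $z$ consist of a segment of length $\ell$, a left arc
of length $2b$, and another segment of length $\ell$. Take as data its endpoints,
its end tangents, and the midpoint of the arc. This curve is balanced, and
$\max|m|=1-\cos b$ can be arbitrarily close to $1$. It is locally optimal by
Theorem~\ref{thm:local}.

As $\ell\to\infty$, we have $\gamma_0,\gamma_2\to0$,
$|\gamma_1|\to2\pi-2b<\pi$, and $A(d_i)\to\pi/2$. For large $\ell$,
Theorem~\ref{thm:data} therefore shows that the unique minimizer is taut. But the
chord angles of $z$ at $p_1$ tend to $b>\pi/2$. By Lemma~\ref{lem:chord}, $z$ is
not that minimizer.
\end{example}

\begin{example}[The function $A$ in Theorem~\ref{thm:data}]
Let $d_1,\ldots,d_N$ be arbitrary. Suppose that the $\gamma_i$ alternate in sign
and that every inequality in \eqref{eq:data} is strictly reversed. We show that
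no taut interpolant exists.

For every $d$ there are taut stages with end moments $(-\mu,\mu)$, $\mu\to1$, and
chord angles tending to $(-A(d),A(d))$. If $d<2\sqrt2$, take a right arc followed
by a left arc, each of length $b=2A(d)$. Let the force make the angle
$\delta\uparrow\pi/2-b$ with the tangent at the inflection, on its right, and put
$\rho=\sec\delta$. If $d\ge2\sqrt2$, take a right arc, a segment and a left arc,
with both arcs of length $b\uparrow\pi/2$, and use \eqref{eq:bal}.

The map $-\nabla S_d$ is monotone. Comparison with these stages shows that every
taut stage of chord length $d$ satisfies
\[
(1+\mu_-)\bigl(\alpha+A(d)\bigr)+(1-\mu_+)\bigl(A(d)-\beta\bigr)\ge0 .
\]
So $\alpha<-A(d)$ implies $\beta<A(d)$. By reflection, $\alpha>A(d)$ implies
$\beta>-A(d)$.

Suppose that a taut interpolant exists and, say, $\gamma_0<0$. Then
$\alpha_1=\gamma_0<-A(d_1)$, so $\beta_1<A(d_1)$, so
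$\alpha_2=\gamma_1-\beta_1>A(d_2)$, and so on. In the last stage this contradicts
$\beta_N=\gamma_N$.
\end{example}

\section{Conclusion and Open Problems}\label{sec:end}

For planar curves and every cost satisfying (F), the maximum principle becomes
sufficient for unique global optimality as soon as the tension is positive
(Theorem~\ref{thm:main}). A concave problem finds such a curve whenever one exists
(Theorem~\ref{thm:dual}), and the local condition \eqref{eq:data} guarantees that
one does (Theorem~\ref{thm:data}).

Three questions remain. First, for a general stationary space curve we needed
$T>wk$, and we do not know whether $T>0$ suffices. Second,
Theorem~\ref{thm:local} does not cover stages of type $CCC$, stages that are
single arcs, or curves that admit only abnormal multipliers. Third, the function
$A$ is valid for every $f$ and is best possible in the Markov--Dubins case, but
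we have not determined the best function for the elastic case.

\end{document}
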